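# THE PRICE OF RISK AVERSION IN RANKING AND SELECTION WITH LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-averse decision-maker judges a selection procedure by the lower tail of the value that it delivers. We determine how close $N$ simulations can bring this tail to the one obtained with perfect information. We assume $M$ alternatives with a known log-concave prior density (for example, correlated normal), normal noise with known variance $\sigma^2$, and $N\ge16M$. In the worst case over priors, the smallest attainable loss in conditional value-at-risk at level $\varepsilon$ is, up to universal constants,

$$\frac{\sigma}{\sqrt N}\left(\frac{\sqrt M}{\log(2+M/L)}+\sqrt L\,\log M\right),\qquad L=\log(e/\varepsilon).$$

Thus, up to logarithms, the number of alternatives and the risk level contribute additively to the budget, whereas they multiply in classical selection guarantees. We also construct one policy, independent of $\varepsilon$, whose outcome stochastically dominates the true maximum minus a small penalty. It attains the above order when $L\ge M/\log^2M$, and is within a factor $O(\log M)$ of it otherwise.

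## 1 INTRODUCTION

Suppose that a firm will build one of $M$ plant designs, and can run $N$ simulations before it commits. The plant may disappoint because all of the designs were poor, or because the simulations favored the wrong one. No experiment removes the first risk. A cautious firm would like to know how much simulation is needed before the second risk adds almost nothing to the first.

Ryzhov, Defourny, and Powell (2012) studied this type of caution in Bayesian ranking and selection (R&S) by giving the final decision a worst-case objective. They also considered taking a worst case over each simulation outcome, and showed in a two-alternative example that the resulting policy may never explore. They concluded that the decision-maker should remain risk-neutral toward measurements, as in the later work of Defourny, Ryzhov, and Powell (2015). This leaves open how well one can be protected against the unknown values and the simulation outcomes together, and at what cost.

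The frequentist literature suggests that the cost is high. Selecting an alternative within $\eta$ of the best with probability $1-\varepsilon$ takes on the order of $M\log(1/\varepsilon)/\eta^2$ samples in the worst case (Mannor and Tsitsiklis 2004; Even-Dar et al. 2006). Zhao et al. (2023) obtain faster rates for the sequential halving method of Karnin et al. (2013) on instances with many good alternatives. For infinitely many alternatives drawn independently from a reservoir, Grossman and Moshkovitz (2020) and Gong and Sellke (2023) obtain failure probabilities of the form $\exp(-cN/\log^2N)$, and the latter prove that this is optimal. Their squared logarithm is the closest precedent for ours.

Risk measures for selection procedures are discussed by Waeber et al. (2010). In the Bayesian setting, Komiyama et al. (2021) find the asymptotic expected opportunity cost for a fixed smooth prior and Bernoulli outputs. Bongole et al. (2026) bound the conditional value-at-risk (CVaR) of cumulative regret under the least favorable prior. In their lower bound, the number of actions again multiplies the logarithm of the risk level.

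In this paper, we compare the *distribution* of the selected value with the *distribution* of the best value. This comparison suffices for anyone whose preferences depend only on the value received. Under the assumptions stated in the abstract, it is far cheaper than controlling the opportunity cost with high probability. Theorem 1 gives a first-order stochastic dominance guarantee, so one policy serves all increasing utility functions and all risk levels. Theorem 2 finds the exact worst-case order of the CVaR loss, using a policy tuned to $\varepsilon$. For a small tolerance $\eta$, the necessary and sufficient budget has order

$$\frac{\sigma^2}{\eta^2}\left(\frac{M}{\log^2(2+M/L)}+L\log^2M\right).$$

The lower bound holds already for independent normal priors. In the risk-neutral case $\varepsilon=1$, the worst-case expected opportunity cost is of order $\sigma\sqrt{M/N}/\log M$, which is smaller than the order $\sigma\sqrt{M/N}$ for unrestricted priors. Finally, we show that for small $\varepsilon$ the product $ML$ returns if we give up either adaptive sampling or log-concavity.

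## 2 RISK-AVERSE RANKING AND SELECTION

Let $M\ge2$, and let $\mu\in\mathbb R^M$ have a known log-concave density. Given $\mu$, each simulation of alternative $x$ returns an independent observation from $\mathcal N(\mu_x,\sigma^2)$. A policy $\pi$, which may randomize, runs at most $N$ simulations sequentially and then selects an alternative $X$. Write $Y=\max_x\mu_x$ and $Y_S=\max_{x\in S}\mu_x$.

For a random variable $V$, let $q_p(V)=\sup\{t:P(V<t)\le p\}$. For $0<\varepsilon\le1$, let

$$\mathrm{CVaR}_\varepsilon(V)=\frac1\varepsilon\int_0^\varepsilon q_p(V)\,dp=\sup_t\left\{t-\frac1\varepsilon\mathbb E(t-V)_+\right\}.\tag{1}$$

This functional is superadditive (Rockafellar and Uryasev 2002). Our measure of loss is

$$\Gamma_\varepsilon(\pi)=\mathrm{CVaR}_\varepsilon(Y)-\mathrm{CVaR}_\varepsilon(\mu_X).$$

Both $q_\varepsilon$ and $\mathrm{CVaR}_\varepsilon$ are evaluated before sampling, so they include the risk of misleading simulations. Indeed, $q_\varepsilon(\mu_X)$ is the best worst-case value of $\mu_X$ over an event of probability at least $1-\varepsilon$. It is therefore a robust objective with one uncertainty set for the whole experiment. The negative result of Ryzhov et al. (2012) instead uses a new set at each stage.

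Throughout, $L=\log(e/\varepsilon)$, $\Phi$ is the standard normal cdf, $\bar\Phi=1-\Phi$, and $c,C$ denote positive universal constants. We write $V\succeq V'$ if $P(V\le t)\le P(V'\le t)$ for all $t$. The letter $R$ denotes a variable, independent of everything else, with $P(R>r)=e^{-r^2}$ for $r\ge0$. It is distributed as $|G|/\sqrt2$ for a standard normal $G\in\mathbb R^2$.

A law is *strongly log-concave* (SLC) if its density is $e^{-|y|^2/2}$ times a log-concave function. We use three standard facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973). In particular, $b\mapsto P(\mu\le b)$ is log-concave. Also, once every $x\in A$ has been simulated at least $n$ times, the posterior law of $(\sqrt n\,\mu_x/\sigma)_{x\in A}$ is SLC.

**(F2)** An SLC law is a 1-Lipschitz image of the standard normal law (Caffarelli 2000), so it inherits the following inequalities (Ledoux 2001). If $f$ is 1-Lipschitz and $v\ge0$, then

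$$\operatorname{Var}f\le1,\qquad \mathbb Ee^{v(f-\mathbb Ef)}\le e^{v^2/2},$$

and $P(f>r)=\bar\Phi(z)$ implies $P(f>r+v)\le\bar\Phi(z+v)$. For any Lipschitz $f$,

$$\mathbb E(fe^f)-\mathbb Ee^f\log\mathbb Ee^f\le\tfrac12\mathbb E\left(|\nabla f|^2e^f\right).$$

**(F3)** A log-concave real random variable is at most its mean with probability at least $1/e$ (Lovász and Vempala 2007).

## 3 ONE ALLOCATION FOR EVERY RISK LEVEL

Our policy samples in rounds and discards alternatives after each round, as in Even-Dar et al. (2006) and Karnin et al. (2013). The new element is the rule that chooses the survivors.

Let $\mu$ have an SLC law $P$ on $\mathbb R^m$, with $m>8$. The function $K(\lambda)=\log\mathbb Ee^{-\lambda\cdot\mu}$ is smooth and strictly convex. For $\gamma\ge0$, define

$$\lambda(\gamma)=\arg\min\Big\{K(\lambda):\lambda\ge0,\ \sum_x\lambda_x=\gamma\Big\}.$$

The minimizer is unique, and hence continuous in $\gamma$. If $P=\mathcal N(\theta,\Sigma)$, then $\lambda(\gamma)/\gamma$ maximizes $w\cdot\theta-\frac\gamma2w^\top\Sigma w$ over the simplex. In that case we are tracing the efficient frontier of Markowitz (1956).

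Let $Q_\gamma$ have density proportional to $e^{-\lambda(\gamma)\cdot\mu}$ with respect to $P$. This law is SLC, with mean $h(\gamma)=-\nabla K(\lambda(\gamma))$. Put $\tau(\gamma)=\max_xh_x(\gamma)$. The optimality conditions give $h_x(\gamma)=\tau(\gamma)$ whenever $\lambda_x(\gamma)>0$. The relative entropy of $Q_\gamma$ is therefore

$$I(\gamma)=\mathrm{KL}(Q_\gamma\|P)=-\gamma\tau(\gamma)-K(\lambda(\gamma)).\tag{2}$$

Call $\gamma_x=\inf\{\gamma:h_x(\gamma)=\tau(\gamma)\}\in[0,\infty]$ the *entry time* of $x$.

**Survival rule.** Let $k=\lceil m/8\rceil$. Let $H$ contain the $k$ alternatives with the earliest entry times, with ties broken by index. The set $S$ of survivors consists of $H$ and $k$ other alternatives chosen uniformly at random.

We will see that $H$ protects the extreme lower tail, and the random alternatives protect the rest of the distribution. Let $\gamma^*=\max_{x\in H}\gamma_x$.

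**Lemma 1** The function $\tau$ is continuous and nonincreasing. If $\gamma^*<\infty$, then with $\tau^*=\tau(\gamma^*)$ and $I^*=I(\gamma^*)$,

$$P(Y_H\le\tau^*-d)\le\exp\left(-I^*-kd^2/8\right)\qquad\text{for all }d\ge0.$$

*Proof:* The Hessian of $K$ is the covariance of an SLC law, so its eigenvalues lie in $[0,1]$. Using primes for quantities at $\gamma'$, we obtain

$$|h-h'|^2\le(\lambda'-\lambda)\cdot(h-h')\le(\gamma'-\gamma)(\tau-\tau').$$

The first inequality is the cocoercivity of $\nabla K$. The second uses $\lambda\cdot h=\gamma\tau$, $\lambda'\cdot h\le\gamma'\tau$, and the symmetric relations. Since $|\tau-\tau'|\le|h-h'|$, both $h$ and $\tau$ are Lipschitz, $\tau$ is nonincreasing, and

$$|\dot h|^2\le-\dot\tau\quad\text{almost everywhere}.\tag{3}$$

For $\gamma<\gamma^*$, the vector $\lambda(\gamma)$ is supported on $H$, and by continuity this also holds at $\gamma^*$. Thus the frontier constructed from $(\mu_x)_{x\in H}$ alone agrees with the original one on $[0,\gamma^*]$. For the rest of this proof, $\lambda,h,\tau$ refer to this restricted frontier, which also satisfies (3).

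We claim that

$$\tau^*-\tau(\gamma)\le4\gamma/k\qquad\text{for }\gamma\ge\gamma^*.\tag{4}$$

Suppose that $\Delta=\tau^*-\tau(\gamma)>0$, and let $D(u)=\tau(u)-\tau(\gamma)+\Delta$ on $[0,\gamma]$. For $x\in H$ we have $D(\gamma_x)\ge2\Delta$, so

$$h_x(\gamma_x)-h_x(\gamma)\ge\tau(\gamma_x)-\tau(\gamma)\ge D(\gamma_x)/2.$$

Since $D$ is nonincreasing, $\int_{\gamma_x}^\gamma|\dot h_x|/D\ge1/2$. Applying Cauchy–Schwarz, summing over $H$, and using (3), we find

$$\frac k4\le\gamma\int_0^\gamma\frac{|\dot h|^2}{D^2}\le\gamma\int_0^\gamma\frac{-\dot D}{D^2}\le\frac\gamma\Delta.$$

This proves (4).

Convexity gives $K(\lambda')\ge K(\lambda)-\tau(\gamma)(\gamma'-\gamma)$, so $K(\lambda(\gamma))$ has derivative $-\tau(\gamma)$. For $\gamma\ge\gamma^*$, Markov's inequality together with (2) and (4) yields

$$P(Y_H\le\tau^*-d)\le e^{\gamma(\tau^*-d)+K(\lambda(\gamma))}\le\exp\left(-I^*-\gamma d+\frac{2(\gamma^2-\gamma^{*2})}k\right).$$

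Now take $\gamma=\max\{\gamma^*,kd/4\}$. □

We also need a lower bound on the probability that all alternatives are poor. The next lemma plays the role that the inequality of Šidák (1967) plays for normal laws. Charging the entropy of rounded coordinates is an idea familiar from discrepancy theory (Spencer 1985). We write $\mathsf H_Q$ for Shannon entropy under $Q$.

**Lemma 2** Let $P$ have a log-concave density, and let $Q$ be another law. Suppose that the vector $b=b(\mu)$ takes countably many values, is $Q$-integrable, and satisfies $b\ge\mu$. Then

$$\log P(\mu\le\mathbb E_Qb)\ge-\mathrm{KL}(Q\|P)-\sum_x\mathsf H_Q(b_x).$$

*Proof:* By (F1), Jensen's inequality, and the inclusion $\{b=\beta\}\subseteq\{\mu\le\beta\}$,

$$\log P(\mu\le\mathbb E_Qb)\ge\sum_\beta Q(b=\beta)\log P(b=\beta).$$

The right side equals $-\mathsf H_Q(b)$ minus the relative entropy between the two laws of $b$. Apply subadditivity of entropy and the data processing inequality. □

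**Proposition 1** There is a universal constant $c_1\ge4$ such that, for every SLC law on $\mathbb R^m$ with $m>8$, the survival rule satisfies

$$Y_S\succeq Y-c_1-8R/\sqrt m.$$

*Proof:* Let $F$ be the cdf of $Y$. Consider a finite $\gamma\le\gamma^*$ and $t=\tau(\gamma)$, or else $\gamma=0$ and any $t\ge\tau(0)$. Write $Q=Q_\gamma$, $I=I(\gamma)$, and

$$p_x=Q(\mu_x>t+1),\qquad\Lambda=\sum_xp_x.$$

Under $Q$, each $\mu_x$ has mean at most $t$ and variance at most 1. Cantelli's inequality gives $p_x\le1/2$. We will show that, for a universal $c_0\ge2$,

$$P(Y_S\le t)\le e^{-I-\Lambda/10}\le F(t+c_0).\tag{5}$$

For the first inequality, recall that $\lambda(\gamma)$ is supported on $H$. By (2), $dP/dQ\le e^{-I}$ on $\{Y_H\le t\}$. If $j$ alternatives outside $H$ exceed $t$, the random part of $S$ misses all of them with probability at most $e^{-j/8}$. Hence

$$P(Y_S\le t)\le e^{-I}\,\mathbb E_Qe^{-g/8},\qquad g=\sum_x\min\{(\mu_x-t)_+,1\}^2.$$

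We now use Herbst's argument. Let $\psi(s)=-\log\mathbb E_Qe^{-sg}$. Since $|\nabla g|^2\le4g$, the last inequality in (F2) gives $\psi\le s(1+2s)\psi'$. Thus $(1+2s)\psi(s)/s$ is nondecreasing, and its limit at zero is $\mathbb E_Qg\ge\Lambda$. It follows that $\psi(1/8)\ge\Lambda/10$.

For the second inequality, fix $v\ge1$ and let

$$J_x=\lceil(\mu_x-t-1-v)_+\rceil,\qquad b_x=t+1+v+J_x.$$

If $p_x=0$, then $J_x=0$ almost surely. Otherwise $p_x=\bar\Phi(z)$ for some $z\ge0$. By (F2) and the bound $\bar\Phi(z+u)\le\bar\Phi(z)e^{-zu-u^2/2}$,

$$\mathbb E_QJ_x\le\sum_{j\ge0}\bar\Phi(z+v+j)\le2p_xe^{-zv-v^2/2}\le1.$$

A nonnegative integer variable with mean at most $y\le1$ has entropy at most $y(2+\log(1/y))$, by comparison with the geometric law. Since $\log(1/p_x)\le C(1+z^2)$,

$$\mathsf H_Q(b_x)\le Cp_x(1+z^2+v^2)e^{-zv-v^2/2}.$$

For a sufficiently large universal $v$, this is at most $p_x/10$ for all $z\ge0$. Lemma 2 now proves (5) with $c_0=v+2$. Set $c_1=c_0+2$.

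If $\gamma^*=\infty$, then (5) covers all $t>\inf_\gamma\tau(\gamma)$. For $t$ below this infimum, $P(Y_H\le t)\le e^{\gamma(t-\tau(\gamma))}\to0$ as $\gamma\to\infty$. Since $Y_H$ has no atoms, the result follows.

If $\gamma^*<\infty$, then (5) covers all $t\ge\tau^*$, and gives $e^{-I^*}\le e^{m/20}F(\tau^*+c_0)$. For $t=\tau^*-d$ with $d\ge0$, combining (5) at $\tau^*$ with Lemma 1 yields

$$
\begin{aligned}
P(Y_S\le t)&\le F(\tau^*+c_0)\min\left\{1,e^{m/20-md^2/64}\right\}\\
&\le F(\tau^*+c_0)\,e^{-m(d-2)_+^2/64}\\
&=P\left(Y\le\tau^*+c_0,\ 8R/\sqrt m\ge d-2\right).
\end{aligned}
$$

The last event implies $Y-c_1-8R/\sqrt m\le t$. □

We can now define the *frontier policy*. Let $m_0=M$ and $m_{r+1}=2\lceil m_r/8\rceil$, stopping at the first index $T$ with $m_T\le8$. Then $m_r\le2^{-r}M$ and $T+1\le\log_2M$. Put

$$f_r=\frac{2^{-r/2}}8+\frac1{2(T+1)},\qquad n_r=\left\lfloor\frac{f_rN}{m_r}\right\rfloor,\qquad\sigma_r=\frac\sigma{\sqrt{n_r}}.$$

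In round $r$, simulate each of the $m_r$ remaining alternatives $n_r$ times. If $r<T$, apply the survival rule to the posterior law of their values divided by $\sigma_r$. In round $T$, select the alternative with the largest sample mean in that round. Since $\sum_rf_r\le1$, the budget is respected.

**Theorem 1** For every log-concave prior density and every $N\ge8M$, the frontier policy satisfies

$$\mu_X\succeq Y-a-bR,\qquad\text{where}\quad a=C\sigma\sqrt{\frac MN},\quad b=\frac{16\,\sigma\log_2M}{\sqrt N}.$$

*Proof:* We have $f_rN/m_r\ge1$, so $n_r\ge f_rN/(2m_r)$. Therefore

$$\sigma_r\le4\cdot2^{-r/4}\sigma\sqrt{M/N},\qquad\sigma_r^2/m_r\le4(T+1)\sigma^2/N.\tag{6}$$

Let $Y_r$ be the largest true value remaining in round $r$, and put $Y_{T+1}=\mu_X$. Define $\Xi_r=\sigma_r(c_1+8R_r/\sqrt{m_r})$, using independent copies $R_r$ of $R$.

For $r<T$, (F1) allows us to apply Proposition 1 conditionally on the history. Averaging over histories gives $Y_{r+1}\succeq Y_r-\Xi_r$.

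In the last round, $Y_T-\mu_X\le\sqrt2\,\sigma_T|G|$, where the standardized noise $G\in\mathbb R^{m_T}$ is independent of $Y_T$. By (F2), $4+2R\succeq\sqrt2|G|$, so the same relation holds for $r=T$.

Subtracting an independent variable preserves dominance, and hence $\mu_X\succeq Y-\sum_r\Xi_r$. By (6), this sum has mean at most $a$. It is a Lipschitz function of a standard normal vector, with squared Lipschitz constant at most $\frac12\sum_r64\sigma_r^2/m_r\le b^2/2$. By (F2), $a+bR\succeq\sum_r\Xi_r$. □

In particular, $\mathbb Eu(\mu_X)\ge\mathbb Eu(Y-a-bR)$ for every increasing utility $u$ for which the expectations exist. The random part of the penalty grows only logarithmically in $M$.

**Corollary 1** Under the assumptions of Theorem 1, the frontier policy satisfies $\Gamma_\varepsilon\le a+b\sqrt L$ for all $\varepsilon\in(0,1]$, and

$$q_\varepsilon(\mu_X)\ge q_\varepsilon(Y)-a-b(1+\sqrt L)\qquad\text{for all }\varepsilon\in(0,1).$$

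*Proof:* Jensen's inequality gives $-\mathrm{CVaR}_\varepsilon(-R)=\varepsilon^{-1}\int_0^\varepsilon\sqrt{\log(1/p)}\,dp\le\sqrt L$. The first claim follows by superadditivity.

Let $q=q_\varepsilon(Y)$. The cdf $F$ of $Y$ is continuous and log-concave, so $F(q+u)\le\varepsilon e^{su}$ for some $s\ge0$ and all $u$. Take $\kappa\in(0,1]$ and put $y=\kappa sb$. Using $F\le F^\kappa$ and $\mathbb Ee^{yR}\le e^{y+y^2/4}$, we get

$$P\left(\mu_X\le q-a-b(1+\sqrt L)\right)\le\varepsilon^\kappa e^{y^2/4-y\sqrt L}.$$

If $sb\le2\sqrt L$, choose $\kappa=1$. Otherwise choose $\kappa$ so that $y=2\sqrt L$. In both cases the bound is at most $\varepsilon$. □

## 4 THE OPTIMAL ORDER OF THE LOSS

Define

$$\Psi=\frac{\sigma}{\sqrt N}\left(\frac{\sqrt M}{\log(2+M/L)}+\sqrt L\,\log M\right).$$

**Theorem 2** Let $M\ge2$, $N\ge16M$, and $0<\varepsilon\le1$.

(a) For every log-concave prior density, some policy, which may depend on $\varepsilon$, has $\Gamma_\varepsilon\le C\Psi$.

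(b) There is an i.i.d. normal prior, depending on $M,N,\sigma,\varepsilon$, under which every policy has $\Gamma_\varepsilon\ge c\Psi$.

By Corollary 1, the frontier policy already has loss $O(\Psi)$ when $L\ge M/\log^2M$, and $O(\Psi\log M)$ in general. To remove this factor, we precede it by pairwise eliminations. Such eliminations are also the basis of the knockout procedures of Zhong and Hong (2022), but here the posterior determines both the pairs and their handicaps.

For $\gamma>0$, define a smoothed shortfall $\varphi_t$ by

$$\omega_t(y)=e^{-\gamma(y-t)_+},\qquad\varphi_t(y)=\int_y^\infty\omega_t(u)\,du=(t-y)_++\frac{\omega_t(y)}{\gamma}.$$

Considering separately the cases $\gamma(y-t)\le L-1$ and $\gamma(y-t)>L-1$ shows that

$$(t-y)_+\le\varphi_t(y)\le(t+L/\gamma-y)_++\varepsilon/\gamma.\tag{7}$$

**Lemma 3** Let $\mu$ be SLC on $\mathbb R^m$, fix $t$, and suppose that $\ell=\log\frac{m}{360(1+\gamma)}>0$. After observing two suitable alternatives once each with standard normal noise, one can discard one of them so that the remaining maximum $Y'$ satisfies

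$$\mathbb E\varphi_t(Y')\le\mathbb E\varphi_{t+\delta}(Y),\qquad\delta=\frac{36}{m\ell}.$$

*Proof:* Write $\omega=\omega_t$ and $W_x=\mu_x+\xi_x$, where $\xi$ is the noise. Let $\nu$ be the law of $(\mu,\xi)$ reweighted by $\omega(Y)/\mathbb E\omega(Y)$. This weight is log-concave, so $\nu$ is SLC. Define

$$\theta=\mathbb E_\nu\mu,\qquad D_x=\mathbb E_\nu Y-\theta_x\ge0,\qquad B_{xy}=\{W_x-\theta_x\le W_y-\theta_y\}.$$

When $x$ is compared with $y$, we discard $x$ on $B_{xy}$, and $y$ otherwise.

Let $a_{xy}=\nu(\mu_x=Y,\ B_{xy})$. On the event in this probability,

$$D_x\le|Y-\mathbb E_\nu Y|+|\mu_y-\theta_y|+|\xi_y-\xi_x|.$$

The index of the best alternative is independent of $\xi$. Thus (F2) gives $\sum_{x\ne y}D_xa_{xy}\le2+\sqrt2$ for each $y$, and so $\sum_{x\ne y}(D_x+5)a_{xy}\le9$. By averaging, we can choose a pair with

$$(D_x+5)a_{xy}+(D_y+5)a_{yx}\le\frac{18}{m-1}\le\frac{36}m.\tag{8}$$

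Let $Y_{-x}$ be the maximum without $x$, and define

$$g(u)=\frac{\mathbb E\left[\omega(\mu_x-u);\ \mu_x-u\ge Y_{-x},\ B_{xy}\right]}{\mathbb E\omega(Y)}.$$

By (F1), $g$ is log-concave. Moreover, $g(0)=a_{xy}\le8/m$, and

$$\int_0^\infty g(u)\,du=\frac{\mathbb E\left[\varphi_t(Y_{-x})-\varphi_t(Y);\ B_{xy}\right]}{\mathbb E\omega(Y)}.\tag{9}$$

Since $\operatorname{Var}_\nu(Y-\mu_x)\le2$, (F3) and Chebyshev's inequality give

$$\nu\left(B_{xy},\ |Y-\mu_x-D_x|\le4\right)\ge1/e-1/8>1/5.$$

On this event, $[Y-\mu_x,\,Y-\mu_x+1]$ lies in the interval $\mathcal I=[(D_x-4)_+,\,D_x+5]$. Also, $\int_Y^{Y+1}\omega\ge\omega(Y)/(1+\gamma)$. Consequently,

$$\int_{\mathcal I}g(-v)\,dv\ge\frac1{5(1+\gamma)}.$$

The length of $\mathcal I$ is at most 9, so some $v\in\mathcal I$ has $g(-v)\ge8e^\ell/m$. Necessarily $v>0$. Log-concavity then gives $g(u)\le g(0)e^{-\ell u/v}$ for $u\ge0$, so (9) is at most $(D_x+5)a_{xy}/\ell$.

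Adding the corresponding bound for $y$ and using (8), we obtain

$$\mathbb E\varphi_t(Y')\le\mathbb E\varphi_t(Y)+\delta\,\mathbb E\omega(Y).$$

Finally, $\varphi_t(Y)+\delta\omega(Y)\le\varphi_t(Y-\delta)=\varphi_{t+\delta}(Y)$. □

*Proof of Theorem 2(a):* Let $\kappa=(M/L)^{1/4}$. If $\kappa\le720^2$, Corollary 1 suffices. Otherwise, put

$$m'=\lceil L\kappa^2\rceil,\qquad n_m=\left\lfloor\frac N{16\sqrt{Mm}}\right\rfloor,\qquad s=\sigma\sqrt{\frac{32M}N},\qquad\gamma=\frac{L\kappa}s.$$

For $m\le M$, we have $n_m\ge1$ and $s_m:=\sigma/\sqrt{n_m}\le s(m/M)^{1/4}$.

For $m=M,M-1,\dots,m'+1$, first bring each of the $m$ remaining alternatives up to at least $n_m$ simulations. Then apply Lemma 3 to the posterior in units of $s_m$, using $n_m$ new simulations for each of the two observations. This phase costs at most $3\sum_{m=1}^Mn_m\le3N/8$ simulations.

In these units, the rate in Lemma 3 is $\gamma s_m\le L\kappa$, so $e^\ell\ge\kappa/720\ge\sqrt\kappa$. In the original units, the shift at step $m$ is therefore at most

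$$\delta_m=\frac{72s_m}{m\log\kappa},\qquad\text{and}\qquad\sum_m\delta_m\le\frac{288s}{\log\kappa}.$$

Choose $t$ so that $t+L/\gamma$ attains the supremum in (1) for $Y$ to within $1/\gamma$. At step $m$, use the threshold $t-\sum_{j=m}^M\delta_j$. Let $A$ be the final set of $m'$ alternatives, and let $t'$ be the final threshold. Iterated expectations give $\mathbb E\varphi_{t'}(Y_A)\le\mathbb E\varphi_t(Y)$. By (1) and (7),

$$\mathrm{CVaR}_\varepsilon(Y)-\mathrm{CVaR}_\varepsilon(Y_A)\le\frac{L+2}\gamma+\sum_m\delta_m\le\frac{Cs}{\log\kappa}.$$

Now run the frontier policy on $A$ with budget $\lceil N/2\rceil\ge8m'$. Theorem 1 applies conditionally on the first phase, and its dominance relation survives averaging. As in Corollary 1, the additional loss is at most $C\sigma(\sqrt{m'}+\sqrt L\log M)/\sqrt N$. Since $\sqrt{m'}\le2\sqrt M/\kappa$ and $\log\kappa\ge c\log(2+M/L)$, the total loss is at most $C\Psi$. □

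For the lower bound, rescale so that $\sigma=1$. Let the $\mu_x$ be independent $\mathcal N(0,s^2)$, and write $\beta=s^{-2}$ and $z_p=\bar\Phi^{-1}(p)$. Under any policy, $\mu_X$ has a positive density, so $P(\mu_X\le t)\ge p$ implies $q_p(\mu_X)\le t$. In the spirit of Gong and Sellke (2023), we tilt the observations so that an alternative deteriorates as it is sampled.

**Lemma 4** Suppose that $\mu_X=\sum_ic_{X,i}Z_i$, where the finitely many $Z_i$ are independent standard normal variables, independent of the policy's random seed. Suppose that $X$ is determined by the seed and the $Z_i$, that $c_{x,i}$ is determined by the seed and $Z_1,\dots,Z_{i-1}$, and that $\sum_ic_{x,i}^2\le s^2$ for every $x$. If a fixed vector $w$ has $|w|\le z_p$ and $\sum_ic_{X,i}w_i\ge d$ on every path, then

$$q_p(Y)-q_p(\mu_X)\ge d-\frac{sz_p}{\sqrt M}-s\sqrt{2\log(2M)}.$$

*Proof:* Let $Q$ shift the mean of $Z$ to $-w$. By the exponential martingale bound, each sum $\sum_ic_{x,i}(Z_i+w_i)$ exceeds $s\sqrt{2\log(2M)}$ with $Q$-probability at most $1/(2M)$. Hence

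$$Q\left(\mu_X\le s\sqrt{2\log(2M)}-d\right)\ge1/2.$$

By the Neyman–Pearson lemma, this event has $P$-probability at least $\bar\Phi(|w|)\ge p$. On the other hand, $Y$ is at least the average of the $\mu_x$, so $q_p(Y)\ge-sz_p/\sqrt M$. □

*Proof of Theorem 2(b):* Since $\mu_X\le Y$, we have $q_p(Y)\ge q_p(\mu_X)$ for all $p$. By (1), it suffices to bound this difference below for all $p\in[p_0\varepsilon/2,\,p_0\varepsilon]$, where $p_0\le1/4$ is universal and $s$ does not depend on $p$. In this range, $z_p\ge c\sqrt L$.

We may assume that the policy uses all $N$ simulations. Let $Z_1,\dots,Z_N$ be the standardized innovations of the observations, and let $Z_{N+1}$ be the standardized posterior error in $\mu_X$. The $j$th simulation of an alternative changes its posterior mean by the innovation times

$$\frac1{\sqrt{(\beta+j-1)(\beta+j)}}\ge\log\frac{\beta+j}{\beta+j-1}.$$

If $X$ was simulated $n$ times, then $Z_{N+1}$ has coefficient $(\beta+n)^{-1/2}$. This gives the representation required by Lemma 4. Let $M_0$ be a sufficiently large universal constant.

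*Case 1: $M>M_0$ and $L\ge\sqrt M$.* Take $p_0=1/4$. Set $w_i=z_p/\sqrt{2N}$ for $i\le N$, and $w_{N+1}=z_p/\sqrt2$. Since $\sqrt y\ge\log y$,

$$\sum_ic_{X,i}w_i\ge\frac{z_p}{\sqrt{2N}}\left(\log\frac{\beta+n}\beta+\sqrt{\frac N{\beta+n}}\right)\ge\frac{z_p}{\sqrt{2N}}\log\frac N\beta.$$

With $s^2=M^{1/4}/N$, Lemma 4 gives a quantile difference of at least

$$\frac1{\sqrt N}\left(\frac{z_p\log M}{4\sqrt2}-z_pM^{-3/8}-M^{1/8}\sqrt{2\log(2M)}\right)\ge\frac{c\sqrt L\log M}{\sqrt N},$$

because $z_p\ge c\sqrt L\ge cM^{1/4}$ and $M$ is large.

*Case 2: $M>M_0$ and $L\le M/10$.* Take $p_0=1/4$, so that $L\le\log(1/p)\le3L$. Define $y_p$ by $\Phi(y_p)^M=p$, so that $q_p(Y)=sy_p$. With $\zeta=C\sqrt{\log(2+M/L)}\ge2$ for a suitable $C$, we have

$$0\le y_{p^2}\le y_p\le\zeta-1.$$

The normal hazard rate is at most $\zeta$ on $(-\infty,y_p]$. Since $\bar\Phi(y_{p^2})/\bar\Phi(y_p)=1+p^{1/M}\ge3/2$, it follows that

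$$y_p-y_{p^2}\ge\frac{\log(3/2)}\zeta.\tag{10}$$

For a large universal constant $A\le M_0$, set $n=\lceil AN/M\rceil$ and $s=1/(\zeta\sqrt n)$. Show the policy the first $n$ outputs of every alternative in advance. In addition, reveal $\mu_x$ as soon as $x$ is selected or is simulated for the $(n+1)$st time. At most $j=\lfloor M/A\rfloor+1\le2M/A$ values are revealed, and $\mu_X$ is among them.

Let $G_x$ be the standardized mean of the first $n$ outputs of $x$. Given these outputs, the $\mu_x/s$ are independent $\mathcal N(rG_x,1-r^2)$ variables, where $0\le r\le1/\zeta$. Put $y=y_{p^2}$ and

$$u_x=\frac{y-rG_x}{\sqrt{1-r^2}},\qquad\chi_x=-\log\Phi(u_x).$$

By induction on $j$, the conditional probability that every revealed value is at most $sy$ is at least

$$\exp\Big(-\max_{|B|\le j}\sum_{x\in B}\chi_x\Big)\ge\exp\Big(-\sqrt{j\textstyle\sum_x\chi_x^2}\Big).$$

We have $u_x\ge y-2|G_x|/\zeta$, and the hazard bound gives $\bar\Phi(u_x)\le e^{2|G_x|}\bar\Phi(y)$. Also, $-\log\Phi(u)\le C(1+(-u)_+^2)\bar\Phi(u)$ for all $u$. Thus $\chi_x\le C(1+G_x^2)e^{2|G_x|}\bar\Phi(y)$, and $\mathbb E\chi_x^2\le C\bar\Phi(y)^2$. For $A$ large enough, Jensen's inequality gives

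$$P(\mu_X\le sy)\ge e^{-CM\bar\Phi(y)/\sqrt A}\ge e^{-M\bar\Phi(y)/2}\ge\Phi(y)^{M/2}=p.$$

Hence $q_p(\mu_X)\le sy_{p^2}$. By (10), the quantile difference is at least

$$\frac{\log(3/2)}{\zeta^2\sqrt n}\ge\frac{c\sqrt{M/N}}{\log(2+M/L)}.$$

*Case 3: $M\le M_0$.* Take $s^2=1/(3N)$, $w_{N+1}=z_p$, and all other $w_i=0$. Lemma 4 applies with $d=sz_p\sqrt3/2$, and gives a difference of at least

$$s\left[\left(\frac{\sqrt3}2-\frac1{\sqrt2}\right)z_p-\sqrt{2\log(2M_0)}\right].$$

For a sufficiently small universal $p_0$, this is at least $c\sqrt{L/N}$, which has the order of $\Psi$ when $M\le M_0$.

It remains to combine the first two cases. Up to constants, the first term of $\Psi$ dominates if $L<\sqrt M$, and the second dominates if $L>M/10$. In between, both cases apply, and we choose the prior that gives the larger bound. □

## 5 TWO EXAMPLES

The following examples show that the additive budget requires both adaptive sampling and a restriction on the prior. The second is a standard construction (compare Mannor and Tsitsiklis 2004 and Bongole et al. 2026), included for contrast.

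**Proposition 2** (a) If $M\ge8$ and $L\ge CM\log M$, there is an i.i.d. normal prior under which every policy with a fixed allocation has $\Gamma_\varepsilon\ge c\sigma\sqrt{ML/N}$.

(b) If $\varepsilon<1/4$, there is a prior, not log-concave, under which every policy has $\Gamma_\varepsilon\ge\sigma\sqrt{M\log(1/(4\varepsilon))/N}$.

*Proof:* Let $\sigma=1$. For (a), take $\beta=s^{-2}=64N/M^2$. Apply Lemma 4 with the standardized final posterior means of the sampled alternatives, followed by the standardized posterior error in $\mu_X$.

At most $M/8$ alternatives receive more than $8N/M=M\beta/8$ simulations. Their posterior means have variance at least $s^2/2$. Choose $w$ to shift each of these means by $d$, and give $w$ the last coordinate $d\sqrt{\beta+M\beta/8}$. Whichever alternative is selected, its value is shifted by at least $d$. Moreover,

$$|w|^2\le d^2\left(M\beta/4+\beta+M\beta/8\right)\le d^2M\beta/2.$$

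We may therefore take $d=sz_p\sqrt{2/M}$. For $p\in[\varepsilon/8,\varepsilon/4]$, the quantile difference is at least

$$s\left[\frac{(\sqrt2-1)z_p}{\sqrt M}-\sqrt{2\log(2M)}\right]\ge c\sqrt{ML/N}.$$

Integrating over $p$ proves (a).

For (b), let one uniformly chosen alternative $J$ have value $\Delta=\sqrt{M\log(1/(4\varepsilon))/N}$, and let the others have value zero. Under $Q$, keep $J$ uniform but give all observations mean zero. Then $Q(X\ne J)\ge1/2$ and $\mathrm{KL}(Q\|P)\le N\Delta^2/(2M)$. The data processing inequality yields

$$P(X\ne J)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}\ge\varepsilon.$$

Thus $\mathrm{CVaR}_\varepsilon(\mu_X)=0$, while $Y=\Delta$. □

## 6 CONCLUSION

With a known log-concave prior and normal noise of known variance, a decision-maker can be averse to both implementation risk and measurement risk and still learn efficiently, provided that risk is assessed over the whole experiment. For $N\ge16M$, we have found the worst-case CVaR loss up to universal constants. One policy comes within a logarithmic factor of this loss at every risk level, and attains its order when $L\ge M/\log^2M$.

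Our constants are large, and we make no claims about running time or numerical performance. The optimality results concern the worst case over priors. It remains open whether a single policy can attain the order in Theorem 2 at all risk levels simultaneously, and how much of Theorem 1 survives when the prior or the noise variance is misspecified.

## REFERENCES

Bongole, R., A. Zamani, T. J. Oechtering, and M. Skoglund. 2026. "Worst-case Bayesian CVaR regret bounds for episodic Markov decision processes". arXiv:2610.28157.

Caffarelli, L. A. 2000. "Monotonicity properties of optimal transportation and the FKG and related inequalities". *Communications in Mathematical Physics* 214: 547–563.

Defourny, B., I. O. Ryzhov, and W. B. Powell. 2015. "Optimal information blending with measurements in the $L^2$ sphere". *Mathematics of Operations Research* 40 (4): 1060–1088.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems". *Journal of Machine Learning Research* 7: 1079–1105.

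Gong, X.-Y., and M. Sellke. 2023. "Asymptotically optimal pure exploration for infinite-armed bandits". arXiv:2306.01995.

Grossman, O., and D. Moshkovitz. 2020. "Amplification and derandomization without slowdown". *SIAM Journal on Computing* 49 (5): 959–998.

Karnin, Z., T. Koren, and O. Somekh. 2013. "Almost optimal exploration in multi-armed bandits". In *Proceedings of the 30th International Conference on Machine Learning*.

Komiyama, J., K. Ariu, M. Kato, and C. Qin. 2021. "Rate-optimal Bayesian simple regret in best arm identification". arXiv:2111.09885.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lovász, L., and S. Vempala. 2007. "The geometry of logconcave functions and sampling algorithms". *Random Structures & Algorithms* 30 (3): 307–358.

Mannor, S., and J. N. Tsitsiklis. 2004. "The sample complexity of exploration in the multi-armed bandit problem". *Journal of Machine Learning Research* 5: 623–648.

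Markowitz, H. 1956. "The optimization of a quadratic function subject to linear constraints". *Naval Research Logistics Quarterly* 3: 111–133.

Prékopa, A. 1973. "On logarithmic concave measures and functions". *Acta Scientiarum Mathematicarum* 34: 335–343.

Rockafellar, R. T., and S. Uryasev. 2002. "Conditional value-at-risk for general loss distributions". *Journal of Banking & Finance* 26 (7): 1443–1471.

Ryzhov, I. O., B. Defourny, and W. B. Powell. 2012. "Ranking and selection meets robust optimization". In *Proceedings of the 2012 Winter Simulation Conference*.

Šidák, Z. 1967. "Rectangular confidence regions for the means of multivariate normal distributions". *Journal of the American Statistical Association* 62: 626–633.

Spencer, J. 1985. "Six standard deviations suffice". *Transactions of the American Mathematical Society* 289 (2): 679–706.

Waeber, R., P. I. Frazier, and S. G. Henderson. 2010. "Performance measures for ranking and selection procedures". In *Proceedings of the 2010 Winter Simulation Conference*, 1235–1245.

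Zhao, Y., C. J. Stephens, C. Szepesvári, and K.-S. Jun. 2023. "Revisiting simple regret: Fast rates for returning a good arm". In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2210.16913.

Zhong, Y., and L. J. Hong. 2022. "Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments". *Operations Research* 70 (1): 432–453.
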